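# The Crowd Behind the Crowd Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The crowd kernel is a Euclidean embedding of $n$ objects, fitted to many people's answers to the question "is $a$ more similar to $b$ or to $c$?" We ask what its dimension reveals about the people who answered. We show that every kernel, of any size and rank, has *exactly* the response probabilities of a crowd of noiseless workers who each use a constant number of dimensions. The constant depends only on the model's smoothing parameter, and it is 1 when that parameter is large. A third option changes the answer. In the worst case, matching three-way choices to accuracy $\epsilon$ takes workers of dimension $1/\epsilon$, up to a logarithmic factor. Matching them exactly can take dimension $\Omega(\sqrt n/\log n)$.

## 1 Introduction

An embedding learned from human judgments is often read as a description of how people see the objects. If twenty dimensions are needed to fit the data, it is tempting to conclude that people attend to twenty features. But the data are usually pooled over many people, and the embedding need not describe any one of them.

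Tamuz, Liu, Belongie, Shamir and Kalai (2011) learn such an embedding with their *relative similarity model*. It specifies the probability that a random crowd member finds $a$ closer to $b$ than to $c$. They observe that users weigh features differently, though their algorithm treats all users as identical. This suggests a question. Suppose each worker has her own embedding and answers from it without error. **How many dimensions must the workers have for their pooled answers to follow the relative model?**

The answer depends on the number of options in a question. For a fixed smoothing parameter and a fixed number of options, the worst case over kernels is as follows.

| Options | Accuracy | Worker dimension needed |
|---|---|---|
| 2 | exact, any $n$ | $O(1)$ |
| 3 or more | $\pm\epsilon$, any $n$ | between $\Omega\big(1/(\epsilon\log\frac1\epsilon)\big)$ and $O(1/\epsilon)$ |
| 3 or more | exact, $n$ objects | between $\Omega(\sqrt n/\log n)$ and $n-1$ |

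The first row is the main result. Standard constructions give either exact probabilities in dimension $n-1$, or approximate ones in a dimension that grows with the accuracy. We match all $\Theta(n^3)$ probabilities exactly, in a dimension independent of both $n$ and the rank.

### 1.1 Noisy workers versus diverse workers

There are two simple explanations for a split vote on a triple. The workers may share one embedding and answer noisily, or they may answer consistently from different embeddings. Our first result says that data consistent with the first explanation are always consistent with a low-dimensional version of the second. If each triple goes to a freshly drawn worker, then no algorithm can tell the two apart, however many adaptive queries it makes. Agreement rates between workers are also the same.

Three-way questions give information about individuals, even with one answer per worker. We exhibit kernels of rank $d+1$ whose three-way probabilities force a quarter of the workers to have dimension $\Omega(d/\log d)$.

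## 2 Benefits of a third option

We begin with the intuition for this difference. Fix an object $a$, a reference object $o$, and two large groups of interchangeable objects. Each worker regards some fraction $S$ of the first group, and some fraction $S'$ of the second, as farther from $a$ than $o$ is.

Triples reveal the crowd average $\mathbf E[S-S']$. A small positive average could arise because every worker has a slight preference. It could also arise because the workers have strong preferences that nearly cancel.

Now offer $o$ together with two members of the groups. The chance that $o$ wins is essentially $\mathbf E[S^2]$, $\mathbf E[SS']$ or $\mathbf E[S'^2]$, according to where the two come from. Three-way questions therefore reveal $\mathbf E[(S-S')^2]$. In the relative model this second moment is only a little larger than the squared mean, so most workers must individually share the preference. A kernel of high rank contains many slight preferences, and a low-dimensional worker cannot store them all.

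## 3 Related work

Individual differences in multidimensional scaling go back at least to Carroll and Chang (1970). Amid and Ukkonen (2015) fit several maps to one set of triples, and Ashby, Maddox and Lee (1994) warn that averaging over subjects can produce misleading fits. Random Gaussian configurations have long been used to model distance comparisons (Zinnes and Griggs, 1974; Ennis, Palen and Mullen, 1988). These works propose and fit models. We know of no earlier result that reproduces the relative model exactly in bounded dimension.

A *single* embedding may need dimension $\Omega(n)$ to realize prescribed comparisons (Bilu and Linial, 2005; Chatziafratis and Indyk, 2023). Its accuracy can collapse when the dimension is too small (Arvanitakis, Chatziafratis and Luo, 2026). Our lower bound uses the sign-pattern counting familiar from this literature. The additional step is to show that pooled probabilities constrain individual workers.

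The advantage of three options over two is known in parametric choice models. Cherapanamjeri et al. (2025) show that a correlated probit model is identified by best-of-three choices but not by pairs. Chidambaram, Seetharaman and Syrgkanis (2024) draw a similar contrast for mixed logit models with known features. We assume neither a parametric population nor known features, and we quantify the dimension of its members.

Expanding a correlation in powers of inner products is Krivine's (1979) method. Regev and Toner (2009) use it to simulate quantum correlations of any dimension exactly with constant communication, a result close in spirit to Theorem 1. Our use of two populations that differ in only one kind of comparison follows McGarvey (1953).

## 4 Preliminaries

The objects are $[n]=\{1,\dots,n\}$. Let $B$ be the set of positive semidefinite (PSD) $n\times n$ matrices with unit diagonal. For $K\in B$, write $\delta_{ab}=2-2K_{ab}$. The relative model with parameter $\mu>0$ is
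$$p^a_{bc}=\frac{\mu+\delta_{ac}}{2\mu+\delta_{ab}+\delta_{ac}}$$
for distinct $a,b,c$. The object $a$ is the *head*.

Tamuz et al. also show users larger menus, without giving a formula for them. We use the extension given by Luce's (1959) choice rule. From a menu $A\subseteq[n]\setminus\{a\}$, the object $b$ is chosen with probability
$$p^a_{b|A}=\frac{(\mu+\delta_{ab})^{-1}}{\sum_{c\in A}(\mu+\delta_{ac})^{-1}}.$$

A *worker of dimension $k$* is a list of points $f_1,\dots,f_n\in\mathbb R^k$ with $|f_a-f_b|\ne|f_a-f_c|$ for all distinct $a,b,c$. She always chooses the menu item nearest to the head. A *crowd* is a probability distribution over workers. It is *$k$-dimensional* if all its workers have dimension at most $k$.

A crowd *$(m,\epsilon)$-matches* $K$ if its choice probabilities are within $\epsilon$ of $p^a_{b|A}$ for every head and every menu of size at most $m$. Its *bias* on $(a,b,c)$ is the probability of choosing $b$ from $\{b,c\}$ minus the probability of choosing $c$.

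Put
$$\rho=\frac2{2+\mu},\qquad \ell(x)=-\ln(1-\rho x)=\sum_{j\ge1}\frac{\rho^jx^j}{j},\qquad L_{ab}=\ell(K_{ab}).$$
By the Schur product theorem, $L$ is PSD. Its diagonal entries equal $\Lambda=\ell(1)=\ln(1+2/\mu)$. Since $\mu+\delta_{ab}=(2+\mu)(1-\rho K_{ab})$, we have $p^a_{b|A}\propto e^{L_{ab}}$.

For a triple, we write $(x,y,z)=(K_{ab},K_{ac},K_{bc})$ and $s=\ell(x)-\ell(y)$. The bias to be matched is
$$2p^a_{bc}-1=\frac{x-y}{2+\mu-x-y}=\tanh\frac s2. \tag{1}$$

## 5 Our crowd

The crowd has two kinds of workers.

- **Gaussian workers.** Draw a sharpness $\kappa>0$ from a suitable distribution. Give the worker $k$ independent coordinates, each a centered Gaussian vector indexed by $[n]$ with covariance $I+\kappa\sqrt{3/k}\,L$.
- **Correctors.** With a small probability, draw instead a one-dimensional worker, from a distribution designed to cancel the error of the Gaussian workers.

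As $k$ grows, Gaussian workers of sharpness $\kappa$ follow a probit rule in $s$. The logistic rule (1) is a mixture of probit rules, so a mixture over $\kappa$ comes close to it. For finite $k$ an error remains. This error depends on $K_{bc}$, whereas (1) does not.

One-dimensional crowds turn out to be flexible enough to remove it. They can produce any bias that is antisymmetric in $b,c$ and has a power series in $(x,y,z)$ whose coefficients have a small absolute sum. We make room for them by removing a signed combination of Gaussian workers whose net bias is almost zero.

### 5.1 Exactness guarantee

**Theorem 1.** *There are absolute constants $C$ and $\mu_0$ with the following property. For every $\mu>0$, every $n$ and every $K\in B$, some crowd of dimension at most $(2+1/\mu)^C$ chooses $b$ with probability exactly $p^a_{bc}$ on every triple $(a,b,c)$. If $\mu\ge\mu_0$, a one-dimensional crowd does so.*

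The proof is in Appendix A. It also covers the logistic model $p^a_{bc}=e^{K_{ab}}/(e^{K_{ab}}+e^{K_{ac}})$ with $K\in B$, for which the dimension is an absolute constant.

### 5.2 The circle: An obstruction in one dimension

The last sentence of Theorem 1 fails for $\mu\le1/40$. Let $K$ be the Gram matrix of 40 equally spaced points on the unit circle, indexed modulo 40.

For a one-dimensional worker, the difference $f_j-f_{j+20}$ changes sign between some $j$ and $j+1$. The interval between $f_j$ and $f_{j+1}$ then meets the interval between $f_{j+20}$ and $f_{j+21}$. So one of them contains an endpoint of the other. Hence, for some head $a$, the worker prefers some $c\in\{a+20,a+21\}$ to $a+1$.

There are 80 such events, and in each $\delta_{a,a+1}+\delta_{ac}\ge4$. Their probabilities under the relative model sum to at most $80\big(\mu+(\pi/20)^2\big)/4<1$. Since every one-dimensional worker produces at least one of them, no one-dimensional crowd matches $K$ exactly.

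## 6 Larger menus

### 6.1 Dimension guarantee

The next theorem makes the argument of Section 2 precise.

**Theorem 2.** *Let $\mu>0$ and let $d\ge4$ be an integer. There is a kernel $K\in B$ of rank $d+1$ on $n\le1700d^2/\rho^2$ objects with the following property. In every crowd that $\big(3,\rho^2/(1000d)\big)$-matches $K$, a random worker has dimension greater than $d/(400\ln n)$ with probability at least $1/4$.*

We prove this in Appendix B. For fixed $\mu$, padding with extra objects shows that exact matching on $n$ objects can require dimension $\Omega(\sqrt n/\log n)$. Theorem 1 matches the triples of the same kernels in constant dimension.

### 6.2 A nearly optimal crowd

Write $L_{ab}=v_a\cdot v_b$. Draw independent standard Gumbel variables $\xi_b$, put $R=\max_b\xi_b$, and let
$$f_b=\big(v_b,\ \sqrt{2(R-\xi_b)}\,e_b\big), \tag{2}$$
where the $e_b$ are orthonormal. The menu item nearest to $a$ maximizes $L_{ab}+\xi_b$. By the Gumbel representation of Luce's rule (McFadden, 1974), this crowd matches every menu exactly. Its $n$ points span at most $n-1$ affine dimensions.

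We can compress the first block of (2) by a random projection, as in Johnson and Lindenstrauss (1984), and the second block by hashing. This gives the following bound, proved in Appendix C.

**Theorem 3.** *For all $\mu,\epsilon>0$ and $m\ge2$, every $K\in B$ is $(m,\epsilon)$-matched by a crowd of dimension $2\lceil m(1+16\Lambda^2)/\epsilon\rceil$.*

For small $\epsilon$, take $d=\lfloor\rho^2/(1000\epsilon)\rfloor$ in Theorem 2. It follows that, for fixed $\mu$ and $m\ge3$, Theorem 3 is optimal up to a factor $O(\log(1/\epsilon))$.

## 7 Applications and limitations

For prediction and search, Theorem 1 supports the relative model, since the model can be exactly right even when the workers are far from identical. It also limits what a fit can show. Pooled triple probabilities that follow the model cannot establish that individuals use more than a constant number of features. A study of that question needs more information, such as three-way choices or several answers linked to the same worker.

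We have not optimized the constants, and we make no claim that real crowds resemble our construction. We do not know whether a single dimension suffices in Theorem 1 for all $\mu>0$. The gap between $\sqrt n/\log n$ and $n-1$ for exact three-way matching also remains open.

## Appendix A. Proof of Theorem 1

### A.1 Analysis

Throughout this appendix, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

For a power series $F=\sum F_{ijl}x^iy^jz^l$, let $\|F\|=\sum|F_{ijl}|$. This norm is submultiplicative. Call $F$ *antisymmetric* if $F(y,x,z)=-F(x,y,z)$. A crowd *has bias $F$* if its bias on every triple is $F(K_{ab},K_{ac},K_{bc})$.

Let $Q=4+4/\mu$ and $q=\ln Q>1$. Let $\Omega\subset\mathbb C^3$ be the polydisc $|x|,|y|,|z|\le\rho^{-1/2}$. We use four estimates:
$$\|s\|\le2q,\qquad |\ell|\le q\ \text{ and }\ (\operatorname{Im}s)^2\le\pi^2-\frac2Q\ \text{ on }\Omega,\qquad \|F\|\le Q^3\sup_\Omega|F|. \tag{3}$$
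The last applies to any $F$ that is continuous on $\Omega$ and holomorphic in its interior.

To check these, note that $(1-\sqrt\rho)^{-1}\le2/(1-\rho)\le Q$. The first two estimates follow from the series for $\ell$. The fourth follows from Cauchy's bound $|F_{ijl}|\le\rho^{(i+j+l)/2}\sup_\Omega|F|$. For the third, $|\rho x|\le\sqrt\rho$ gives
$$|\operatorname{Im}\ell(x)|\le\arcsin\sqrt\rho\le\frac\pi2-\sqrt{1-\rho}\le\frac\pi2-\frac1Q.$$

The third estimate is where the form of the relative model matters. It keeps $s$ away from the poles $\pm i\pi$ of $\tanh(s/2)$ for every $\mu>0$.

### A.2 One-dimensional crowds

**Lemma 1.** *There is an absolute constant $c_1>0$ such that, for every $K\in B$ and every antisymmetric $F$ with $\|F\|\le c_1$, some one-dimensional crowd has bias $F$.*

*Proof.* We use Grothendieck's inequality in its dual form, with the fact that Grothendieck's constant is less than 2 (Krivine, 1979). It says that for each $G\in B$ there is a random pair $\alpha,\alpha'\in\{\pm1\}^n$ with $\mathbf E[\alpha_a\alpha'_b]=G_{ab}/2$ for all $a,b$.

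Fix $i,j,l\ge0$. The entrywise powers of $K$ lie in $B$. Take independent pairs $(\alpha,\alpha')$, $(\beta,\beta')$ and $(\gamma,\gamma')$ for its $i$th, $j$th and $l$th powers. Form the entrywise products $u=\alpha\beta$, $v=\alpha'\gamma$ and $w=\beta'\gamma'$. Then
$$\mathbf E[u_av_bw_c]=\tfrac18x^iy^jz^l,\qquad \mathbf E[u_aw_bv_c]=\tfrac18x^jy^iz^l.$$

Call $(u_a,v_a,w_a)$ the *type* of $a$, so that there are eight types. Let $c_0$ be the constant of Lemma 2 below. For either sign, the expression
$$\pm\tfrac{c_0}2\,u_a(v_bw_c-w_bv_c)$$
is a function of the three types. It is antisymmetric in $b,c$ and bounded by $c_0$.

Draw densities for this array from Lemma 2, and place each object independently according to the density of its type. Almost surely there are no ties. With $c_1=c_0/8$, averaging over the types gives a crowd with bias $\pm\frac{c_1}2(x^iy^j-x^jy^i)z^l$.

Use this crowd with probability $|F_{ijl}|/c_1$, taking the sign of $F_{ijl}$. With the remaining probability, place all objects independently and uniformly in $[0,1]$, which gives bias zero. The total bias is $\frac12\big(F(x,y,z)-F(y,x,z)\big)=F$. ∎

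For independent real random variables $X,X',X''$ with densities $\nu,\nu',\nu''$, define
$$J(\nu;\nu',\nu'')=\mathbf E\operatorname{sign}\big(|X-X''|-|X-X'|\big).$$
This extends to a trilinear form on integrable functions. It is antisymmetric in its last two arguments.

**Lemma 2.** *There is $c_0>0$ with the following property. Let $\theta(i;j,l)$, for $i,j,l\in[8]$, be antisymmetric in $j,l$ and bounded in absolute value by $c_0$. Then there is a random tuple of densities $(\nu_1,\dots,\nu_8)$ with $\mathbf EJ(\nu_i;\nu_j,\nu_l)=\theta(i;j,l)$ for all $i,j,l$.*

*Proof.* Let $\mathcal P$ be the convex hull of the arrays $J(\nu_i;\nu_j,\nu_l)$, inside the space of arrays antisymmetric in $j,l$. We must show that $0$ is an interior point of $\mathcal P$. Write $\phi_r$ for the uniform density on $[r-0.01,r+0.01]$.

First, $\mathcal P$ has nonempty interior. Compare the two tuples
$$\nu_i^\pm=\alpha_i\phi_{\pm0.1}+\beta_i\phi_1+\gamma_i\phi_{-1}+(1-\alpha_i-\beta_i-\gamma_i)\phi_{10}.$$
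Moving the middle site from $-0.1$ to $0.1$ changes $J$ only when the head is at that site and the options are at $1$ and $-1$. So the two arrays differ by $2\alpha_i(\beta_j\gamma_l-\gamma_j\beta_l)$. As $\alpha,\beta,\gamma$ range over the coordinate vectors divided by 3, these differences span the space.

Next, $\mathcal P$ is invariant under permutations of the eight types. Averaging an interior point over all permutations gives an invariant interior point. By antisymmetry, an invariant array has $\theta(i;i,l)=t=-\theta(i;l,i)$ for $i\ne l$, and all its other entries are zero. So the invariant arrays form a line, parametrized by $t$.

It now suffices to find points of $\mathcal P$ on this line with $t>0$ and with $t<0$. For then $0$ is either the interior point itself, or lies strictly between it and another point of $\mathcal P$.

Given two densities $\nu_\pm=\nu\pm\tau$, assign one of them to each type by independent fair coins. The average array is invariant, with
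$$t=\tfrac14\big[J(\nu_+;\nu_+,\nu_-)+J(\nu_-;\nu_-,\nu_+)\big]=J(\tau;\tau,\nu).$$
The choice $\nu_+=\phi_0$, $\nu_-=\phi_1$ gives $t=1/2$. For the other sign, take
$$\nu_+=(1-\varepsilon)\phi_0+\tfrac\varepsilon2(\phi_4+\phi_9),\qquad \nu_-=(1-\varepsilon)\phi_0+\varepsilon\phi_6.$$
Then $\tau=\frac\varepsilon4(\phi_4-2\phi_6+\phi_9)$, and $\nu=\phi_0+O(\varepsilon)$ in $L^1$. For $r,r'\in\{4,6,9\}$ we have $J(\phi_r;\phi_{r'},\phi_0)=1$, except that the value is $-1$ at $(r,r')=(4,9)$. The coefficients of $\tau$ sum to zero, so $t=-\varepsilon^2/8+O(\varepsilon^3)$. This is negative for small $\varepsilon$. ∎

### A.3 Gaussian crowds

Define the entire function
$$\Psi(w)=\sqrt{2/\pi}\;w\int_0^1e^{-t^2w^2/2}\,dt.$$
For real $w$ it equals $2\Phi(w)-1$, where $\Phi$ is the standard normal distribution function.

Put $E(\kappa)=\exp(\pi^2\kappa^2/2-\kappa^2/Q)$. By (3), on $\Omega$ and for $t\in[0,1]$,
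$$|e^{-t^2\kappa^2s^2/2}|\le E(\kappa),\qquad |\Psi(\kappa s)|\le2\kappa q\,E(\kappa). \tag{4}$$

**Lemma 3.** *Let $W=(1+\kappa)q$, and suppose $k\ge CW^6$ for a sufficiently large $C$. The Gaussian workers of dimension $k$ and sharpness $\kappa$ have an antisymmetric bias $\Gamma_{k,\kappa}$ that is holomorphic near $\Omega$, and*
$$\sup_\Omega|\Gamma_{k,\kappa}-\Psi(\kappa s)|=O\big(W^4k^{-1/2}E(\kappa)\big).$$

*Proof.* Let $\eta=\kappa\sqrt{3/k}$, $U=f_b-f_c$ and $V=2f_a-f_b-f_c$. The worker chooses $b$ exactly when $U\cdot V>0$. The coordinate pairs $(U_i,V_i)$ are independent centered Gaussians with
$$\operatorname{Var}U_i=2+2\eta(\Lambda-\ell(z)),\qquad \operatorname{Cov}(U_i,V_i)=2\eta s,$$
$$\operatorname{Var}V_i=6+\eta\big(6\Lambda-4\ell(x)-4\ell(y)+2\ell(z)\big).$$

Let $\Delta$ be the determinant of this covariance matrix. Regressing $V$ on $U$ shows that $U\cdot V$ has the sign of $2\eta s\chi+\sqrt\Delta Z$. Here $\chi^2$ is chi-squared with $k$ degrees of freedom, and $Z$ is an independent standard normal. Student's $t$ density therefore gives
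$$\Gamma_{k,\kappa}=2d_k\,w\int_0^1\Big(1+\frac{t^2w^2}k\Big)^{-(k+1)/2}dt,\qquad w=\kappa s\sqrt{12/\Delta},$$
with normalizing constant $d_k=(2\pi)^{-1/2}(1+O(1/k))$.

Now read this formula on $\Omega$. By (3), $\Delta=12+O(W/\sqrt k)$. Hence $w=\kappa s\,(1+O(W/\sqrt k))$ and $|w^2/k|<1/2$. With principal branches, the formula is thus holomorphic near $\Omega$. It is antisymmetric because $\Delta$ is symmetric in $x,y$. Moreover,
$$-\frac{k+1}2\ln\Big(1+\frac{t^2w^2}k\Big)=-\frac{t^2\kappa^2s^2}2+O\Big(\frac{W^3}{\sqrt k}+\frac{W^4}k\Big).$$
Since $W^3/\sqrt k$ is small, we obtain
$$\Gamma_{k,\kappa}=\sqrt{2/\pi}\;\kappa s\int_0^1e^{-t^2\kappa^2s^2/2}\big(1+O(W^3/\sqrt k)\big)\,dt.$$
The lemma follows from (4) and $|\kappa s|\le2W$. ∎

The logistic distribution is a normal scale mixture whose scale is twice a Kolmogorov variable (Andrews and Mallows, 1974; Stefanski, 1991). That is, for real $s$,
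$$\tanh\frac s2=\int_0^\infty g(\kappa)\Psi(\kappa s)\,d\kappa, \tag{5}$$
where the density $g$ is given by the two classical series for the Kolmogorov law:
$$\int_0^\kappa g=2\sum_{j\ge1}(-1)^{j-1}e^{-j^2/(2\kappa^2)}=1-2\sqrt{2\pi}\,\kappa\sum_{j\ge1}e^{-(2j-1)^2\pi^2\kappa^2/2}.$$

Differentiating the first series gives $g(\kappa)=2\kappa^{-3}\sum_j(-1)^{j-1}j^2e^{-j^2/(2\kappa^2)}$. This is bounded on $(0,1]$. For $\kappa\le1/2$, each term is less than half the previous one in absolute value. Differentiating the second series handles $\kappa\ge1$. Together these give
$$g(\kappa)\ge e^{-1/(2\kappa^2)}\ \ (\kappa\le\tfrac12),\qquad g(\kappa)E(\kappa)\le C(1+\kappa)^2e^{-\kappa^2/Q}\ \ (\kappa>0). \tag{6}$$

The next lemma frees some probability for the correctors.

**Lemma 4.** *There are a number $\lambda\ge Q^{-C}$ and a real function $h$ on $(0,\infty)$ such that*
$$\int h=1,\qquad \lambda|h|\le g,\qquad \Big\|\int h(\kappa)\Psi(\kappa s)\,d\kappa\Big\|\le\frac{c_1}2.$$

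*Proof.* Choose an integer $D=O(q)$ with $D\ge48^2eq$ and $2^{-D}\le c_1/2$. With $P_j$ the Legendre polynomials, let
$$P(u)=\sum_{j=0}^D(2j+1)P_j(-3)P_j(2u-3).$$
By orthogonality, integrating against $P$ over $[1,2]$ evaluates any polynomial of degree at most $D$ at $u=0$. We have $|P_j|\le1$ on $[-1,1]$ and $|P_j(-3)|\le6^j$. So $|P|\le(D+1)^26^D\le24^D$ on $[1,2]$.

Let $\kappa_0=1/(4\sqrt q)$. Set $h(\kappa)=P(\kappa/\kappa_0)/\kappa_0$ on $[\kappa_0,2\kappa_0]$, and $h=0$ elsewhere. Then $\int h=1$. By (6), $g\ge Q^{-8}$ on this interval. So we may take $\lambda=\kappa_0Q^{-8}24^{-D}\ge Q^{-C}$.

Write $\Psi(w)=\sum_j\psi_jw^j$. The even coefficients vanish, and $|\psi_{2i+1}|\le1/\big(2^ii!(2i+1)\big)$. Since $\binom{2i}i\le4^i$, this gives $|\psi_j|\le1/\sqrt{j!}$.

In $\int h(\kappa)\Psi(\kappa s)\,d\kappa$, all terms with $j\le D$ vanish by the choice of $P$. On the support of $h$ we have $\|\kappa s\|\le\sqrt q$, by (3). The norm of the integral is therefore at most
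$$24^D\sum_{j>D}\Big(\frac{eq}j\Big)^{j/2}\le24^D\sum_{j>D}48^{-j}\le2^{-D}.\qquad∎$$

### A.4 Proof

Expanding (1) as a geometric series shows that its norm is at most $2/\mu$. Lemma 1 therefore gives the one-dimensional claim, with $\mu_0=2/c_1$.

For general $\mu$, put $\tilde g=g-\lambda h$. Then $0\le\tilde g\le2g$ and $\int\tilde g=1-\lambda$. For $T\ge1$ and $k\ge C(1+T)^6q^6$, define the antisymmetric function
$$F=\lambda\int h\,\Psi(\kappa s)\,d\kappa+\int_T^\infty\tilde g\,\Psi(\kappa s)\,d\kappa+\int_0^T\tilde g\,\big(\Psi(\kappa s)-\Gamma_{k,\kappa}\big)\,d\kappa.$$
By (5), on every triple,
$$\int_0^T\tilde g\,\Gamma_{k,\kappa}\,d\kappa+F=\tanh\frac s2. \tag{7}$$

We bound the three terms of $F$. The first has norm at most $c_1\lambda/2$, by Lemma 4. The second converges uniformly on $\Omega$, and by (3), (4) and (6) its norm is at most
$$CQ^3q\int_T^\infty(1+\kappa)^3e^{-\kappa^2/Q}\,d\kappa\le\frac{Q^C}T.$$
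By (3), (6) and Lemma 3, the third has norm at most
$$\frac{CQ^3q^4}{\sqrt k}\int_0^\infty(1+\kappa)^6e^{-\kappa^2/Q}\,d\kappa\le\frac{Q^C}{\sqrt k}.$$
Recall that $Q\ge4$ and $\lambda\ge Q^{-C}$. We can therefore choose first $T$ and then $k$, both bounded by fixed powers of $Q$, so that $\|F\|\le c_1\lambda$.

Draw Gaussian workers with sharpness density $\tilde g$ on $[0,T]$. The remaining probability is some $\lambda'\ge\lambda$. Assign it to a one-dimensional crowd with bias $F/\lambda'$, which exists by Lemma 1. By (7), the whole crowd has bias exactly (1). Since $Q\le(2+1/\mu)^2$, its dimension is as claimed. ∎

For the logistic model, take $\ell(x)=x$, $Q=20$ and the polydisc of radius $3/2$. Then $L=K$ is PSD, $\Lambda=1$, and (3) holds. Lemmas 3 and 4 and the construction above use no other properties of $\ell$.

## Appendix B. Proof of Theorem 2

### B.1 The kernel

Let $\eta=\rho/\sqrt d\le1/2$, $N=\lceil400/\eta^2\rceil$ and $\epsilon=\eta^2/1000$. Let $e_0,\dots,e_d$ be orthonormal. The objects are:

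- a reference object $o$ at $e_0$;
- $N$ objects at each of the $2d$ points $\pm e_1,\dots,\pm e_d$;
- $H=2dN+1$ heads, with head $a$ at $d^{-1/2}\sum_{i=1}^d\sigma_{ai}e_i$.

The sign matrix $\sigma\in\{\pm1\}^{H\times d}$ is chosen below. The Gram matrix $K$ has rank $d+1$, and $n=2H\le1700d^2/\rho^2$.

For a worker and a head $a$, let $S_a(v)$ be the fraction of the objects at $v$ that she puts farther from $a$ than $o$. Define her *guess* $\hat\sigma_{ai}$ to be $1$ if $S_a(-e_i)>S_a(e_i)$, and $-1$ otherwise. The guesses depend only on the signs of the quadratic polynomials $|f_a-f_b|^2-|f_a-f_c|^2$.

Let $k=\lfloor d/(400\ln n)\rfloor$. We may assume $k\ge1$, since otherwise the theorem is trivial. Warren's (1968) theorem says that $r$ real quadratics in $t\le r$ variables take at most $(8er/t)^t$ sign patterns with no zero entries. Here $t=nk$ and $r=n\binom{n-1}2$. So workers of dimension at most $k$ produce at most $(8en^2)^{nk}\le n^{3nk}$ guess matrices.

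By Hoeffding's inequality, a fixed matrix agrees with a uniformly random $\sigma$ in more than 60% of its entries with probability at most $e^{-nd/100}$. We have $n^{3nk}e^{-nd/100}<1$. Hence we can fix $\sigma$ so that every worker of dimension at most $k$ guesses at most 60% of its entries correctly.

### B.2 Proof

Take any crowd that $(3,\epsilon)$-matches $K$, and fix $a$ and $i$. Put
$$S_\pm=S_a(\pm\sigma_{ai}e_i),\qquad Y=S_--S_+.$$
The guess $\hat\sigma_{ai}$ is correct whenever $Y>0$.

From the head $a$, the weight $e^{L_{ab}}$ is $1$ for $o$. It is $w_\pm=1/(1\mp\eta)$ for the objects at $\pm\sigma_{ai}e_i$. Menus of size two give
$$\mathbf EY\ge\frac1{1+w_-}-\frac1{1+w_+}-2\epsilon=\frac{2\eta}{4-\eta^2}-2\epsilon\ge0.49\,\eta.$$

Next expand $Y^2=S_+^2+S_-^2-2S_+S_-$ as a sum over pairs of objects. For distinct $b,b'$, the event that both are farther than $o$ is the event that $o$ is chosen from $\{o,b,b'\}$. The pairs with $b=b'$ contribute at most $2/N$. Therefore
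$$\begin{aligned}
\mathbf EY^2&\le\frac1{1+2w_+}+\frac1{1+2w_-}-\frac2{1+w_++w_-}+\frac2N+4\epsilon\\
&=\frac{8\eta^2}{(9-\eta^2)(3-\eta^2)}+\frac2N+4\epsilon\\
&\le\Big(\frac13+0.005+0.004\Big)\eta^2\le0.343\,\eta^2.
\end{aligned}$$
By Cauchy–Schwarz, $\Pr[Y>0]\ge(\mathbf EY)^2/\mathbf EY^2\ge0.7$.

So a random worker guesses at least 70% of the entries correctly in expectation. If $p$ is the probability that her dimension exceeds $k$, then $0.7\le0.6(1-p)+p$. Thus $p\ge1/4$. ∎

## Appendix C. Proof of Theorem 3

Let $k=\lceil m(1+16\Lambda^2)/\epsilon\rceil$, and take $v_b,\xi_b,R$ as in (2). Independently, draw a matrix $G$ with $k$ rows of independent $N(0,1/k)$ entries, and a uniformly random map $j:[n]\to[k]$. Set
$$f_b=\big(Gv_b,\ \sqrt{2(R-\xi_b)}\,e_{j(b)}\big)\in\mathbb R^{2k}.$$
Remove any ties by a perturbation small enough to preserve all strict comparisons.

Fix a head $a$ and a menu $A$ of size at most $m$. Except with probability $m/k$, no $c\in A$ has $j(c)=j(a)$. In that case the worker chooses the maximizer of $u_c+\xi_c$, where $u_c=-\frac12|G(v_a-v_c)|^2$. Given $G$ and such a $j$, she therefore chooses $b$ with probability
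$$\pi_b(u)=\frac{e^{u_b}}{\sum_{c\in A}e^{u_c}}.$$

We have $\mathbf Eu_c=L_{ac}-\Lambda$, so $\pi_b(\mathbf Eu)=p^a_{b|A}$. Also $\operatorname{Var}u_c=|v_a-v_c|^4/(2k)\le8\Lambda^2/k$.

The second derivative of $\pi_b$ in a direction $\zeta$ is
$$\pi_b\Big[(\zeta_b-\bar\zeta)^2-\sum_c\pi_c(\zeta_c-\bar\zeta)^2\Big],\qquad \bar\zeta=\sum_c\pi_c\zeta_c.$$
Its absolute value is at most $4|\zeta|^2$. Expand $\pi_b$ around $\mathbf Eu$. The linear term has mean zero, so
$$|\mathbf E\pi_b(u)-p^a_{b|A}|\le2\,\mathbf E|u-\mathbf Eu|^2\le16m\Lambda^2/k.$$
Adding the collision probability $m/k$ gives a total error of at most $\epsilon$. ∎
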